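\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathbb{V}_{d'}(\mathbb{R}^d)}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rmd}{\mathrm{d}}

\title{A Short Proof of the Closed Form of the Embedded Wasserstein Distance between Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The embedded Wasserstein distance $EW_2$ compares two distributions, possibly of different dimensions, after the best isometric placement of one in the space of the other. Salmona, Delon and Desolneux computed it between Gaussian distributions and exhibited optimal plans and isometries. We give a short, self-contained proof of their theorem. Once the covariance matrices are diagonalized, the proof is an induction on the ranks that uses only the inequalities of Bessel and Cauchy--Schwarz. It needs neither the formula for $W_2$ between Gaussians nor any quoted inequality on eigenvalues or singular values. The same induction determines all the solutions. It shows that $EW_2$ and the Gromov-Wasserstein problem with inner-product costs have exactly the same optimal plans between these Gaussians, a point that the original paper left open.
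\end{abstract}

\section{Introduction}

Optimal transport compares probability distributions through the cheapest way of coupling them. For two distributions $\mu$ and $\nu$ on $\R^d$ with finite second moments, the quadratic cost gives the Wasserstein distance
\[
W_2^2(\mu,\nu)=\inf_{X\sim\mu,\ Y\sim\nu}\E\|X-Y\|^2 .
\]
This distance is sensitive to a rotation of one distribution, and it is undefined when the dimensions differ. One remedy is the Gromov-Wasserstein distance \citep{memoli}. Another is to optimize over a class of transformations together with the coupling \citep{alvarez}. Taking the class of Euclidean isometries gives the \emph{embedded Wasserstein distance} $EW_2$, which \citet{salmona} use to transport Gaussian mixtures across dimensions. Their main theoretical result on $EW_2$, Proposition~8 of their paper, solves the problem between Gaussian distributions: it is optimal to match the principal axes in order of decreasing variance.

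The original proof follows the method of \citet{givens}. It parametrizes the admissible cross-covariance matrices by a Schur complement, writes Lagrange conditions on two Stiefel manifolds, and concludes with the Courant--Fischer theorem and a study of eigenvectors. The shortest proof we know in the literature is that of \citet[Theorem~3]{toukam}, for equal dimensions; see also \citet[Theorem~4]{toukam2}. It combines two substantial results: the closed form of $W_2$ between Gaussians, and the singular value inequality $\sum_i\sigma_i(MN)\le\sum_i\sigma_i(M)\sigma_i(N)$ \citep[Theorem~3.3.14]{horn}. The matrix problem that remains after the first of these steps was also studied by \citet{markham} and \citet{bhatia}.

The singular value inequality above is a form of the trace inequality of \citet{neumann}, which \citet{le} have applied to the entropic Gromov-Wasserstein problem between Gaussians. Quoting it leaves the main difficulty inside the citation. Its standard elementary proof \citep{mirsky} reduces it to a rearrangement inequality for doubly stochastic matrices, obtained by a double summation by parts. Other proofs use convexity \citep{grigorieff,leka}. That of L\'eka relies on the fact that the extreme points of weighted Ky Fan balls are multiples of partial isometries.

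\paragraph{Contributions of the paper.}
We prove the full theorem of \citet{salmona} by working on the coupled random vectors themselves, so that the coupling and the isometry are handled at once. Take the vector of larger rank and lower all its nonzero principal standard deviations by the smallest one. The rank drops, and the part removed is isotropic, so Cauchy--Schwarz bounds its contribution sharply. This is the whole induction.

The inequality obtained (Lemma~\ref{lem:main}) is von Neumann's in probabilistic form, and its statement is not new. Cutting a monotone sequence into constant layers is also a classical idea, present in the proofs of Mirsky and L\'eka. The simplification comes from removing a single layer, always from the vector of larger rank. No doubly stochastic matrix, rearrangement argument or description of extreme points is then needed, and the Gaussian formula for $W_2$ never enters. As a complement, we describe all the optimal plans, which answers the question raised after Proposition~8 of \citet{salmona}. The results are stated in Section~\ref{sec:main} and proved in full in the appendix.

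\section*{Notation}
Throughout, $d\ge d'$.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$, and $T_\#\mu$ is the image of $\mu$ under $T$.
\item $\mathrm N(0,\Sigma)$ is the centered Gaussian distribution with covariance $\Sigma$.
\item $\St$ is the Stiefel manifold of $d\times d'$ matrices $P$ with $P^TP=\Id_{d'}$.
\item $M^{(d')}$ is the upper left $d'\times d'$ block of $M$, and $M^{[p,q]}$ is $M$ padded with zeros to size $p\times q$.
\item $\widetilde I_{d'}=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_{d'})$ is a matrix of signs $\varepsilon_j=\pm1$.
\item A \emph{sorted diagonalization} of a covariance matrix $\Sigma$ is a factorization $\Sigma=QDQ^T$ with $Q$ orthogonal and $D$ diagonal with non-increasing entries.
\item Real random variables are \emph{orthonormal} if they are so in $L^2$, for the inner product $\E[\xi\eta]$.
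\end{itemize}

\section{Background: two invariant transport problems}

Let $\mu$ and $\nu$ be centered distributions on $\R^d$ and $\R^{d'}$ with finite second moments.

\subsection{Embedded Wasserstein distance}

By definition, $EW_2(\mu,\nu)$ is the infimum of $W_2(\mu,\phi_\#\nu)$ over all isometries $\phi\colon\R^{d'}\to\R^d$. We recall why linear isometries suffice. The map $\psi=\phi-\phi(0)$ preserves inner products, by polarization. Let $P$ be the matrix whose columns are the images of the canonical basis under $\psi$. Then $P\in\St$ and $P^T\psi(y)=y$, and expanding the square gives $\|\psi(y)-Py\|^2=0$. Since the distributions are centered, the translation only adds $\|\phi(0)\|^2$ to the cost of each coupling. Hence
\begin{equation}\label{eq:ew}\tag{$EW_2$}
EW_2^2(\mu,\nu)=\inf_{P\in\St}W_2^2(\mu,P_\#\nu).
\end{equation}
When $d=d'$, isometries are invertible, so moving $\mu$ instead of $\nu$ gives the same value. A \emph{solution} of Problem~\eqref{eq:ew} is a pair $(\pi,P)\in\Pi(\mu,\nu)\times\St$ such that $\int\|x-Py\|^2\,\rmd\pi(x,y)=EW_2^2(\mu,\nu)$.

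\subsection{Gromov-Wasserstein distance with inner-product costs}

The second problem looks for the coupling that best preserves inner products:
\begin{equation}\label{eq:gw}\tag{$GW_2$}
\inf_{\pi\in\Pi(\mu,\nu)}\iint\big(\langle x,x'\rangle-\langle y,y'\rangle\big)^2\,\rmd\pi(x,y)\,\rmd\pi(x',y').
\end{equation}
A family of solutions between centered Gaussians was found by \citet{delon}. Extensions to uncentered Gaussians and to Hilbert spaces are given by \citet{dandapanthula}. We do not use these results.

\section{Embedded Wasserstein distance between Gaussian distributions}\label{sec:main}

\subsection{Closed form}

\begin{theorem}[{\citealp[Proposition~8]{salmona}}]\label{thm:main}
Let $\mu=\mathrm N(0,\Sigma_0)$ on $\R^d$ and $\nu=\mathrm N(0,\Sigma_1)$ on $\R^{d'}$, with $\Sigma_0$ non-singular. Let $\Sigma_0=P_0D_0P_0^T$ and $\Sigma_1=P_1D_1P_1^T$ be any sorted diagonalizations. Then
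\begin{equation}\label{eq:value}
EW_2^2(\mu,\nu)=\tr(D_0)+\tr(D_1)-2\tr\Big(\big(D_0^{(d')}\big)^{\frac12}D_1^{\frac12}\Big).
\end{equation}
For every matrix of signs $\widetilde I_{d'}$, a solution of Problem~\eqref{eq:ew} is given by $\pi^*=(\Id_d,T)_\#\mu$ and $P^*$, where
\begin{equation}\label{eq:sol}
T=P_1\Big(\widetilde I_{d'}D_1^{\frac12}\big(D_0^{(d')}\big)^{-\frac12}\Big)^{[d',d]}P_0^T,
\qquad
P^*=P_0\widetilde I_{d'}^{[d,d']}P_1^T .
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
Let $X\sim\mu$ and $Z\sim P_\#\nu$ have principal standard deviations $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$. These do not depend on $P$ or on the coupling. The induction described in the introduction gives $\E\langle X,Z\rangle\le\sum_ja_jb_j$, and \eqref{eq:sol} attains this bound. The complete proof consists of Appendices~\ref{app:ineq} and~\ref{app:thm}.
\end{proof}

\subsection{Description of all the solutions}

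\citet{salmona} observe that the plans $\pi^*$ are those found by \citet{delon} for Problem~\eqref{eq:gw}. They leave open whether the two problems have the same solutions or only some in common. The next result recovers their observation and settles this point. It is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:all}
Let $\mu$ and $\nu$ be as in Theorem~\ref{thm:main}. For $\pi\in\Pi(\mu,\nu)$, the following are equivalent.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(i)] There is $P\in\St$ such that $(\pi,P)$ solves Problem~\eqref{eq:ew}.
\item[(ii)] $\pi$ solves Problem~\eqref{eq:gw}.
\item[(iii)] $\pi=(\Id_d,T)_\#\mu$, with $T$ given by \eqref{eq:sol} for some sorted diagonalizations and some signs.
\end{itemize}
In that case, $(\pi,P)$ solves Problem~\eqref{eq:ew} if and only if $P$ agrees with the corresponding $P^*$ on the range of $\Sigma_1$.
\end{proposition}

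\begin{proof}[Sketch of proof]
Both problems reduce to Lemma~\ref{lem:main}, with coefficients $a_i,b_j$ for the first and $a_i^2,b_j^2$ for the second. In both cases, equality forces the spaces spanned by the leading principal components of the two vectors to be nested. A basis adapted to these spaces gives (iii). The details are in Appendices~\ref{app:eq} and~\ref{app:prop}.
\end{proof}

\section{Conclusion and perspectives}

One induction on the ranks gives the value of $EW_2$ between Gaussians, its solutions, and their identity with the inner-product Gromov-Wasserstein plans. Gaussianity is used only to check that $T$ sends $\mu$ to $\nu$. The right-hand side of \eqref{eq:value} is therefore a lower bound on $EW_2^2$ for all centered distributions with covariances $\Sigma_0$ and $\Sigma_1$, like the bound of \citet{gelbrich} for $W_2^2$. The argument does not give a closed form between Gaussian mixtures, where a single isometry has to serve all pairs of components.

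\appendix

\section*{Organization of the appendix}
Appendix~\ref{app:lemmas} contains the induction and its case of equality. Appendix~\ref{app:proofs} deduces Theorem~\ref{thm:main} from the first lemma alone, and Proposition~\ref{prop:all} from both.

\section{Technical lemmas}\label{app:lemmas}

\subsection{An inequality between two random vectors}\label{app:ineq}

An \emph{ordered expansion of length $k\ge0$} of a random vector $X$ in a Euclidean space is an identity $X=\sum_{i=1}^ka_i\xi_ie_i$, where $a_1\ge\dots\ge a_k\ge0$ are numbers, the $\xi_i$ are orthonormal random variables, and the $e_i$ are orthonormal deterministic vectors.

\begin{lemma}\label{lem:main}
Let $X=\sum_{i=1}^ka_i\xi_ie_i$ and $Z=\sum_{j=1}^lb_j\eta_jf_j$ be ordered expansions, defined on the same probability space and with values in the same Euclidean space. Then
\begin{equation}\label{eq:key}
\E\langle X,Z\rangle\le\sum_{j=1}^{\min(k,l)}a_jb_j .
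\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k+l$. Both sides vanish if $k$ or $l$ is zero, so by symmetry we may assume $k\ge l\ge1$. Put $U=\sum_{i=1}^k\xi_ie_i$. Since $\E[\langle U,f_j\rangle^2]=\sum_i\langle e_i,f_j\rangle^2\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:layer}
\E\langle U,Z\rangle=\sum_{j=1}^lb_j\,\E\big[\eta_j\langle U,f_j\rangle\big]\le\sum_{j=1}^lb_j .
\end{equation}
Next, $X-a_kU=\sum_{i=1}^{k-1}(a_i-a_k)\xi_ie_i$ is an ordered expansion of length $k-1$. By induction,
\begin{equation}\label{eq:rest}
\E\langle X-a_kU,Z\rangle\le\sum_{j=1}^l(a_j-a_k)b_j ,
\end{equation}
where the last term of the sum is zero if $l=k$. Adding $a_k$ times \eqref{eq:layer} to \eqref{eq:rest} gives \eqref{eq:key}.
\end{proof}

\subsection{The case of equality}\label{app:eq}

The case of equality in von Neumann's inequality is known; see for instance \citet{carlsson}. The form we need can be read from the induction.

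\begin{lemma}\label{lem:eq}
In the setting of Lemma~\ref{lem:main}, define for $s,t\ge0$ the subspaces
\[
E_s=\operatorname{span}\{\xi_i:a_i>s\},\qquad F_t=\operatorname{span}\{\eta_j:b_j>t\}
\]
of $L^2$. If equality holds in \eqref{eq:key}, then for all $s,t\ge0$ one of $E_s$ and $F_t$ contains the other.
\end{lemma}

\begin{proof}
We use the same induction. Deleting the terms with a zero coefficient changes neither these spaces nor the two sides of \eqref{eq:key}, and the claim is trivial if an expansion is empty. So assume that all coefficients are positive and that $k\ge l\ge1$. Then \eqref{eq:layer} and \eqref{eq:rest} are both equalities.

Equality in \eqref{eq:layer} gives $\E[\eta_j\langle U,f_j\rangle]=1$ for every $j$. Thus $\E[(\eta_j-\langle U,f_j\rangle)^2]\le0$, and $\eta_j=\langle U,f_j\rangle\in E_0$. If $s<a_k$, this shows $F_t\subset E_0=E_s$. If $s\ge a_k$, then $E_s$ is the space attached to $X-a_kU$ at level $s-a_k$, and the induction hypothesis applies because \eqref{eq:rest} is an equality.
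\end{proof}

\section{Proofs of the theoretical results}\label{app:proofs}

Write $D_0=\operatorname{diag}(a_1^2,\dots,a_d^2)$ and $D_1=\operatorname{diag}(b_1^2,\dots,b_{d'}^2)$, with $a_i>0$ and $b_j\ge0$. Set $b_j=0$ for $d'<j\le d$, so that the right-hand side of \eqref{eq:value} is $\sum_{i=1}^d(a_i-b_i)^2$. Let $e_i$ and $g_j$ be the columns of $P_0$ and $P_1$, and let $r$ be the rank of $\Sigma_1$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
Let $P\in\St$, and let $X\sim\mu$ and $Z\sim P_\#\nu$ be coupled in any way. The vectors $f_j=Pg_j$ are orthonormal, and $Z$ is centered with covariance $\sum_{j\le r}b_j^2f_jf_j^T$. The variables $\xi_i=\langle X,e_i\rangle/a_i$ for $i\le d$ and $\eta_j=\langle Z,f_j\rangle/b_j$ for $j\le r$ therefore give, almost surely, ordered expansions
\[
X=\sum_{i=1}^da_i\xi_ie_i,\qquad Z=\sum_{j=1}^rb_j\eta_jf_j .
\]
By Lemma~\ref{lem:main},
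\[
\E\|X-Z\|^2=\sum_{i=1}^da_i^2+\sum_{j=1}^rb_j^2-2\,\E\langle X,Z\rangle\ \ge\ \sum_{i=1}^d(a_i-b_i)^2 .
\]

It remains to attain this bound. By \eqref{eq:sol}, we have $TX=\sum_{j\le d'}\varepsilon_jb_j\xi_jg_j$ and $P^*g_j=\varepsilon_je_j$. Hence $P^*\in\St$, and $TX$ is a centered Gaussian vector with covariance $\Sigma_1$, so $\pi^*\in\Pi(\mu,\nu)$. Finally,
\[
\E\|X-P^*TX\|^2=\E\Big\|\sum_{i=1}^d(a_i-b_i)\xi_ie_i\Big\|^2=\sum_{i=1}^d(a_i-b_i)^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:all}}\label{app:prop}

\begin{proof}
Let $(X,Y)\sim\pi$, and expand as above $X=\sum_{i\le d}a_i\xi_ie_i$ and $Y=\sum_{j\le r}b_j\eta_jg_j$. By the preceding proof, $(\pi,P)$ solves Problem~\eqref{eq:ew} exactly when equality holds in Lemma~\ref{lem:main} for $X$ and $PY$.

\emph{Problem~\eqref{eq:gw} reduces to the same lemma.} Expanding the square shows that the cost of $\pi$ in this problem is
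\[
\sum_ia_i^4+\sum_jb_j^4-2S,\qquad\text{where } S=\sum_{i\le d,\ j\le r}a_i^2b_j^2\,\big(\E[\xi_i\eta_j]\big)^2 .
\]
The $\xi_i$ and $\eta_j$ span a finite-dimensional subspace of $L^2$. Identify it isometrically with some $\R^n$, and let $u_i,v_j\in\R^n$ be the images of $\xi_i,\eta_j$. Then
\[
\widehat X=\sum_{i\le d}a_i^2\xi_iu_i,\qquad \widehat Y=\sum_{j\le r}b_j^2\eta_jv_j
\]
are ordered expansions, and $S=\E\langle\widehat X,\widehat Y\rangle$. Lemma~\ref{lem:main} gives $S\le\sum_ja_j^2b_j^2$. The plan $\pi^*$ has $\eta_j=\varepsilon_j\xi_j$ and attains this bound. So $\pi$ solves Problem~\eqref{eq:gw} exactly when equality holds in Lemma~\ref{lem:main} for $\widehat X$ and $\widehat Y$. Since the sorted diagonalizations were arbitrary, (iii) implies (ii). It also implies (i), by Theorem~\ref{thm:main}.

\emph{Each of (i) and (ii) implies (iii).} Squaring the coefficients only relabels the spaces $E_s$ and $F_t$ of Lemma~\ref{lem:eq}. Under either hypothesis, these spaces therefore form a finite chain for inclusion. Its largest member is $E_0$, because $\dim E_0=d\ge r$. Choose an orthonormal basis $\zeta_1,\dots,\zeta_d$ of $E_0$ such that every member of the chain is spanned by an initial segment of the basis.

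Let $I$ be a maximal set of indices on which $a_i$ is constant. The families $(\xi_i)_{i\in I}$ and $(\zeta_i)_{i\in I}$ are orthonormal bases of the same space, namely the orthogonal complement of one of the spaces $E_s$ in the next larger one. Hence $\xi_i=\sum_{m\in I}O_{im}\zeta_m$ for an orthogonal matrix $O$, and
\[
\sum_{i\in I}\xi_ie_i=\sum_{m\in I}\zeta_me'_m,\qquad\text{where } e'_m=\sum_{i\in I}O_{im}e_i .
\]
The $e'_m$ form another orthonormal basis of the same eigenspace of $\Sigma_0$. Make this change in every eigenspace of $\Sigma_0$, and likewise in every eigenspace of $\Sigma_1$ with positive eigenvalue, keeping $g'_j=g_j$ for $j>r$. We obtain sorted diagonalizations, with columns $e'_i$ and $g'_j$, for which
\[
X=\sum_{i\le d}a_i\zeta_ie'_i,\qquad Y=\sum_{j\le r}b_j\zeta_jg'_j .
\]
Thus $Y=TX$ almost surely, where $T$ is given by \eqref{eq:sol} for these diagonalizations and $\widetilde I_{d'}=\Id_{d'}$.

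\emph{Optimal isometries.} Suppose that (iii) holds, and use the corresponding diagonalizations and signs. For $P\in\St$,
\[
\E\langle X,PTX\rangle=\sum_{j\le r}a_jb_j\langle\varepsilon_je_j,Pg_j\rangle .
\]
Each $a_jb_j$ in this sum is positive and each $Pg_j$ is a unit vector. The sum therefore equals $\sum_{j\le r}a_jb_j$ if and only if $Pg_j=\varepsilon_je_j=P^*g_j$ for all $j\le r$, that is, if and only if $P=P^*$ on the range of $\Sigma_1$.
\end{proof}

\end{document}
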